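# How Far Is Re-Solving from Equilibrium? Deviation Gains in Dynamic Price Competition with Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that sell fixed stocks of substitutable or complementary products before a deadline and set prices by continually re-solving an open-loop equilibrium of the deterministic game. Gallego and Hu (2014) state that this heuristic is an asymptotic Nash equilibrium of the stochastic game. We show that it need not be, and we determine what can replace that statement when demand is linear and time-varying with symmetric cross-price effects. Let $\gamma$ measure a firm's exposure to its rivals' prices. For a firm with ample capacity, facing any number of rivals with any capacities, the worst-case factor by which a deviation multiplies revenue in a large market is exactly $(2-\gamma^2)^2/[(2+\gamma^2)(2-3\gamma^2)]$ when $\gamma^2<2/3$. It is unbounded when $\gamma^2\ge 2/3$. For firms with arbitrary capacities, the worst-case relative gain is of order $\gamma^4$, provided that the overall strength of cross-price effects is below an absolute constant. No policy profile that delivers the open-loop revenues improves on this order in the worst case. In contrast, precommitted prices can let a rival more than quadruple its revenue, however small $\gamma>0$ is.

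*Keywords:* revenue management; oligopoly; dynamic pricing; re-solving; approximate equilibrium; Hardy's inequality

## 1. Introduction

Airlines and hotels revise their prices as bookings arrive. A common method is to solve a deterministic planning problem with the current inventory, post the first price of the plan, and repeat. For a monopolist, this *re-solving* corrects random errors at little cost. Under competition it also makes a firm predictable. A rival that raises its fare sends customers to the re-solving firm, whose system sees a shrinking inventory and raises its own fares for the rest of the horizon.

Gallego and Hu (2014), hereafter GH, show that open-loop equilibria of the deterministic pricing game are governed by time-invariant shadow prices. They derive two heuristics for random demand. The first precommits to the equilibrium price path. Their Proposition 11 says that it is an asymptotic equilibrium among deviations that respect every firm's capacity constraint. The second re-solves the equilibrium. Their Propositions 7 and 12 state that it is a feedback equilibrium of the deterministic game and an asymptotic equilibrium of the stochastic game.

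We ask how much a firm can gain against these heuristics. We use linear demand with symmetric cross-price effects of either sign, and the equilibrium that GH call bounded rational. Our measure is the *incentive ratio*, the factor by which a firm can multiply its revenue in a large market by deviating. Our bounds depend on an exposure parameter $\gamma$. In a duopoly, $\gamma$ is the largest ratio, over time, of the absolute cross-price coefficient to the geometric mean of the own-price coefficients.

We make three contributions. First, we construct duopolies in which the incentive ratio of re-solving approaches

$$
\rho^*(\gamma)=
\begin{cases}
\dfrac{(2-\gamma^2)^2}{(2+\gamma^2)(2-3\gamma^2)}, & \gamma^2<2/3,\\[2mm]
\infty, & 2/3\le\gamma^2<1.
\end{cases}
$$

The deviation respects all capacity constraints, so Propositions 7 and 12 of GH do not hold as stated. For a deviator with ample capacity the construction is optimal: no number of rivals, choice of their capacities, or pattern of time variation gives more.

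Second, we recover an approximate version of the result of GH. When cross-price effects are weaker than an absolute constant, every firm, whatever its capacity, has incentive ratio at most $1+K\gamma^4$ for an absolute constant $K$. Since $\rho^*(\gamma)=1+\gamma^4+O(\gamma^6)$, the order is tight.

Third, we compare re-solving with other policies. In a stationary duopoly, every profile that delivers the open-loop revenues has incentive ratio above $1+\gamma^4/4$. For precommitment the ratio can exceed $4$ at every $\gamma\in(0,1)$. Thus weak interaction protects re-solving firms from manipulation, but it does not protect precommitted ones.

### 1.1. Literature Review

Gallego and van Ryzin (1994) introduce the deterministic approximation for a monopolist, and Maglaras and Meissner (2006) prove that re-solving it is asymptotically optimal. Jasin (2014) and Wang and Wang (2022) obtain logarithmic and constant losses under regularity conditions. These papers study the response to noise, which vanishes in a large market. A strategic disturbance does not vanish.

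The incentive to deplete a rival's stock is well known. It drives the equilibria of Dudey (1992) and Martínez-de-Albéniz and Talluri (2011) for homogeneous products, and of Betancourt et al. (2024) for differentiated products. Its static form is Edgeworth's objection to price equilibrium under capacity limits (see Benassy 1989). Our Proposition 4 is a short dynamic version of that objection, based on the difference between Bertrand and Cournot residual demands (Singh and Vives 1984).

It is also known that open-loop and feedback equilibria generally differ; see Eswaran and Lewis (1985) for exhaustible resources. Fudenberg and Levine (1988) study when they are close in games with many players. Ledvina and Sircar (2011) expand the feedback equilibrium of a stationary, infinite-horizon Bertrand duopoly in a small competition parameter. For static pricing with linear demand, Chen et al. (2026) give a tight price of anarchy in terms of the strength of cross-price effects. We know of no earlier bound on the gain against re-solving that is tight or uniform over time-varying demand.

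The incentive ratio is due to Chen et al. (2011). Our concave program is a fictitious objective in the sense of Slade (1994). The sharp constant comes from Hardy's inequality (Hardy et al. 1952, §9.8). Lemma 3 is a nonlinear counterpart of the isometry behind that inequality (Brown et al. 1965), and Lemma 5 adapts the classical level-set proof of maximal inequalities. We prove the versions that we need.

## 2. The Model

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm of a matrix. There are $m$ firms, and firm $i$ has capacity $C_i>0$ to sell over $[0,T]$. In bounds involving the market size $k$, the constants in $O(\cdot)$ may depend on the instance, but not on $k$ or the policies.

### 2.1. Assumptions

**Assumption 1 (Linear Demand).** *Demand rates are $a(t)-B(t)p$, where $B(t)$ has diagonal entries $b_i(t)>0$ and off-diagonal entries $-c_{ij}(t)$.*

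(a) (Regularity). *The functions $a$, $B$ and $1/b_i$ are bounded, right-continuous and piecewise continuous.*

(b) (Symmetry). *$c_{ij}(t)=c_{ji}(t)$.*

(c) (Coupling). *Let $\Gamma(t)$ have zero diagonal and entries $c_{ij}/\sqrt{b_ib_j}$, and let $\bar\Gamma(t)$ be its entrywise absolute value. Then $\delta\equiv\sup_t\|\bar\Gamma(t)\|<1$.*

Given (b), part (c) follows from uniform strict diagonal dominance. Intercepts may have either sign, as happens when prices are measured net of salvage values. We say when our examples have positive intercepts.

We extend demand to all prices through the usual representative consumer. Let

$$
U_t(q)=a^{\mathrm T}B^{-1}q-\tfrac12q^{\mathrm T}B^{-1}q,\qquad P_t(q)=\nabla U_t(q)=B^{-1}(a-q).
$$

Firms may post any prices $p\in[0,\infty]^m$, and the sales rate $q$ maximizes $U_t(q)-p\cdot q$ over $q\ge0$. Hence $P_i(q)\le p_i$, with equality if $q_i>0$. A firm that posts $\infty$ is *closed*, and its demand spills over as if it had posted its choke price.

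Since $U_t(q)\ge0$ at the maximizer, all sales rates are bounded by a constant $\bar q$. We call firm $i$ *ample* if $C_i>T\bar q$.

**Definition 1 (Exposure).** Let $\Gamma_i$ be column $i$ of $\Gamma$ without its diagonal entry, and let $\Gamma_{-i}$ be the submatrix of the other firms. The exposure of firm $i$ is

$$
\gamma_i=\sup_t\frac{|\Gamma_i(t)|}{1-\|\Gamma_{-i}(t)\|}\le\frac{\delta}{1-\delta}.
$$

In a duopoly, $\gamma_1=\gamma_2=\delta=\sup_t|c_{12}|/\sqrt{b_1b_2}$.

### 2.2. The Differential Game

Let $\chi_i(t,p)=(a_i+\sum_{j\ne i}c_{ij}p_j)/b_i$ be the choke price of firm $i$. Starting at time $t$ with inventory $x$, a bounded rational open-loop equilibrium consists of shadow prices $\mu\ge0$ and paths $p(v)$ and $d(v)=a(v)-B(v)p(v)$ such that, for all $i$,

$$
d_i(v)=\frac{b_i(v)}2\bigl(\chi_i(v,p(v))-\mu_i\bigr)^+, \tag{1}
$$

$$
\int_t^Td_i(v)\,dv\le x_i,\quad\text{with equality if }\mu_i>0. \tag{2}
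$$

These are the conditions of GH's Proposition 2 with a diagonal matrix of shadow prices. Each firm takes its rivals' planned prices, including their choke prices, as given. Define

$$
F_t(q)=U_t(q)-\sum_i\frac{q_i^2}{2b_i(t)},\qquad \psi_t(\mu)=\max_{q\ge0}\{F_t(q)-\mu\cdot q\}.
$$

Let $d(t,\mu)$ be the maximizer, and let $p(t,\mu)=P_t(d(t,\mu))$.

**Lemma 1 (Concave Program).** *For $t<T$ and $x\ge0$, the equilibrium paths exist and are unique. They are $d(\cdot,\mu)$ and $p(\cdot,\mu)$, where $\mu=\mu(t,x)$ attains the minimum in*

$$
\Phi(t,x)\equiv\max_{q(\cdot)\ge0,\ \int_t^Tq\le x}\int_t^TF_v(q(v))\,dv=\min_{\mu\ge0}\Bigl\{\mu\cdot x+\int_t^T\psi_v(\mu)\,dv\Bigr\}.
$$

*The minimizer can be chosen in a fixed box $[0,\bar\mu]^m$.*

We write $\mu^0$, $d^0$ and $p^0$ for the equilibrium from $(0,C)$, and $V_i=\int_0^Tp_i^0d_i^0\,dt$ for its revenues.

### 2.3. The Stochastic Game

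In the market of size $k$, firm $i$ has $\lfloor kC_i\rfloor$ units and sells with Poisson intensity $kq_i(t)$. Let $x(t)$ be the inventory divided by $k$. A policy may depend on $k$ and on the whole past, and it must close on stockout. Let $G_i^k(\pi)$ be the expected revenue of firm $i$ under the profile $\pi$.

Under *re-solving*, denoted $\pi^R$, firms compute $\mu(t)=\mu(t,x(t-))$. Firm $i$ posts $p_i(t,\mu(t))$ if $d_i(t,\mu(t))>0$ and closes otherwise. Under *precommitment*, denoted $\pi^P$, it does the same with $\mu^0$ in place of $\mu(t)$ until it stocks out.

**Lemma 2 (Revenue Without Deviation).** *$G_i^k(\pi^R)/k\to V_i$ for all $i$.*

**Definition 2 (Incentive Ratio).** For a firm whose scaled revenue has a positive limit,

$$
\rho_i(\pi)=\limsup_{k\to\infty}\ \sup_{\pi_i'}\ \frac{G_i^k(\pi_i',\pi_{-i})}{G_i^k(\pi)}.
$$

An asymptotic Nash equilibrium in the sense of GH has $\rho_i=1$ for every such firm.

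## 3. Re-Solving

Throughout, we write $g=\gamma^2$ and $\theta=2g/(2-g)$. Then $\theta<1$ exactly when $g<2/3$, and in that case $\rho^*(\gamma)=1/(1-\theta^2)$.

### 3.1. Lower Bound

**Example 1 (Steering a Rival's Shadow Price).** Let $m=2$, $T=1$, $b_1=b_2=1$ and $c_{12}=c=\pm\gamma$. Write $s=1-t$ for the remaining time. Firm 1 is ample, and the capacity of firm 2 binds.

As long as both firms plan positive sales at all remaining times, (1) shows that a change in $\mu_2$ shifts the whole plan by constants. If $y$ is the shift in firm 1's price, then

$$
\Delta p_1=\Delta d_1=y,\qquad \Delta d_2=-\frac{2-g}{c}\,y,\qquad \Delta\mu_2=\frac{4-g}{c}\,y. \tag{3}
$$

By (2), the inventory determines $y$ through

$$
x_2=\int_t^1d_2^0\,dv-\frac{2-g}{c}\,sy. \tag{4}
$$

Suppose firm 1 adds $u(s)$ to its re-solved price. Its sales rate falls by $u$, and that of firm 2 changes by $cu$. Differentiating (4) in the deterministic game gives

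$$
y(s)=\frac\theta2\int_s^1\frac{u(r)}r\,dr, \tag{5}
$$

and firm 1 earns $\int_0^1[(d_1^0+y)^2-u^2]\,ds$.

For a small $u\ge0$ that vanishes near the deadline, the cost is of second order and the benefit is of first order. Firm 2 still sells exactly its stock, and neither firm uses a choke price. The argument for GH's Proposition 7 shows that re-solving reproduces the open-loop path when nobody deviates. It omits the response (5), and the proof of their Proposition 12 relies on it.

Hardy's inequality says that the map $u\mapsto y$ has norm $\theta$ in $L^2$, with near-extremal inputs of the form $s^{-1/2}$. Letting demand rise toward the deadline at this rate gives the following result.

**Proposition 1 (Lower Bound).** *Let $0<\gamma<1$ and $\rho<\rho^*(\gamma)$.*

(i) *For each sign of $c_{12}=\pm\gamma$, there is a duopoly with $b_1=b_2=1$ in which firm 1 is ample and $\rho_1(\pi^R)>\rho$. The intercepts can be taken positive if the products are complements or if $\gamma^2\le1/2$.*

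(ii) *There is a duopoly with exposure $\gamma$ in which both shadow prices are positive and $\rho_1(\pi^R)>\rho$.*

### 3.2. Upper Bounds

Example 1 has one rival, constant slopes and no market exit. Removing these restrictions does not help an ample firm.

**Proposition 2 (Ample Capacity).** *Under Assumption 1, suppose firm $i$ is ample and $\gamma_i\le\gamma$, where $0<\gamma<\sqrt{2/3}$. Then for every policy $\pi_i'$,*

$$
G_i^k(\pi_i',\pi^R_{-i})\le\rho^*(\gamma)\,kV_i+O(\log k).
$$

Together with Proposition 1 and Lemma 2, this shows that $\rho^*(\gamma)$ is the exact worst-case incentive ratio of an ample firm. The largest gain is about $0.9\%$ at $\gamma=0.3$, $8.9\%$ at $\gamma=0.5$ and $73\%$ at $\gamma=0.7$.

A firm with limited capacity has a second instrument. By moving its own inventory, it changes its rivals' forecasts of all its future prices, and it can do so repeatedly. Under weak coupling this does not change the order of the gain.

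**Proposition 3 (Arbitrary Capacities).** *There are absolute constants $\delta_0>0$ and $K$ such that, under Assumption 1 with $\delta\le\delta_0$, every firm $i$ and policy $\pi_i'$ satisfy*

$$
G_i^k(\pi_i',\pi^R_{-i})\le(1+K\gamma_i^4)\,kV_i+O(\sqrt k).
$$

For example, if all off-diagonal entries of $\Gamma$ have magnitude at most $\delta_0/(m-1)$, then $\gamma_i^2=O(1/m)$. The limiting relative gain is then $O(1/m^2)$, uniformly over capacities and time variation.

## 4. Other Policies

### 4.1. A Bound for Every Policy

A different heuristic cannot remove the term of order $\gamma^4$ while preserving the open-loop revenues.

**Proposition 4 (Unavoidable Gain).** *For every $\gamma\in(0,1)$, there is a stationary duopoly of substitutes with exposure $\gamma$, positive intercepts and an ample firm 1, in which every profile $\pi$ with $G_1^k(\pi)/k\to V_1$ has*

$$
\rho_1(\pi)\ge1+\frac{\gamma^4}{4(1-\gamma^2)}.
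$$

As $\gamma\to0$, the worst-case gain of an ample firm against re-solving is therefore at most $4+o(1)$ times the smallest worst-case gain among such profiles.

### 4.2. Precommitment

**Proposition 5 (Precommitment).** *For every $\gamma\in(0,1)$, there is a duopoly of substitutes with exposure $\gamma$, positive intercepts and an ample firm 1, in which $\rho_1(\pi^P)>4$. If negative intercepts are allowed, $\rho_1(\pi^P)$ can be arbitrarily large.*

Here firm 1 closes during an early period of low fares and high volume, which exhausts its rival before the valuable customers arrive. GH's Proposition 11 excludes this deviation by assumption. Proposition 5 shows that the exclusion cannot be dropped.

## 5. Conclusion

With linear demand and symmetric cross-price effects, a large market does not make re-solving an equilibrium. Weak interaction makes it an approximate one, with a worst-case error of exactly fourth order in the exposure. For an ample firm the worst-case ratio is $\rho^*(\gamma)$, which becomes infinite at $\gamma^2=2/3$.

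We have not optimized $\delta_0$ and $K$, and we do not know the exact ratio for a deviator with limited capacity. Our upper bounds do not cover logit demand or asymmetric cross-price effects.

## Appendix. Proofs

**Proof of Lemma 1.** We have $\partial_iF_t(q)=P_i(q)-q_i/b_i=\chi_i(t,P(q))-2q_i/b_i$. Thus (1) says that $d(v)$ maximizes $F_v(q)-\mu\cdot q$ over $q\ge0$.

If $d_i>0$, then $p_i=\mu_i+d_i/b_i>0$. Hence $d(v,\mu)$ is the sales vector when these firms post $p_i$ and the others close. It is therefore bounded, so the choke prices are bounded by some $\bar\mu$, and $d_i=0$ whenever $\mu_i\ge\bar\mu$.

The convex dual objective has gradient $x-\int_t^Td(v,\mu)\,dv$. It thus attains its minimum in $[0,\bar\mu]^m$, and (2) is its optimality condition. Under (1) and (2), the primal and dual values coincide. Strict concavity of $F_v$ and right-continuity give uniqueness of the paths on $[t,T)$. $\square$

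We fix a measurable selection $\mu(t,x)$. For $q\ge0$ and $d=d(t,\mu)$, define the loss

$$
L_t(\mu,q)\equiv\psi_t(\mu)+\mu\cdot q-F_t(q)=\sigma\cdot q+\tfrac12(q-d)^{\mathrm T}\bigl(B^{-1}+\operatorname{diag}(b)^{-1}\bigr)(q-d), \tag{6}
$$

where $\sigma=\mu-\nabla F_t(d)\ge0$ and $\sigma\cdot d=0$. We also set

$$
\varepsilon=\max_j\sup_t\Bigl|x_j(t)-C_j+\int_0^tq_j\,dv\Bigr|.
$$

Doob's inequality gives $E\varepsilon^2=O(1/k)$, uniformly over policies.

**Lemma 3 (Accounting).** *Under any profile,*

$$
E\int_0^T\bigl[L_t(\mu^0,q(t))-L_t(\mu(t),q(t))\bigr]dt\le O\Bigl(\frac{\log k}k\Bigr).
$$

**Proof of Lemma 3.** By the dual formula, $\Phi$ is Lipschitz. Between sales, $\Phi(t,x(t))$ has derivative $-\psi_t(\mu(t))$ almost everywhere.

Suppose firm $j$ sells one of its $n=kx_j$ remaining units. Multiplying its planned sales by $1-1/n$ gives a feasible plan for the new inventory. Since $d_j\,\partial_jF=\mu_jd_j$ and $\int_t^Td_j^2\le\bar qx_j$, the value $\Phi$ falls by at most $\mu_j(t)/k+O(1/(kn))$.

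Sum over sales, use $\Phi(T,\cdot)=0$, and take expectations:

$$
E\int_0^T[\psi_t(\mu(t))+\mu(t)\cdot q]\,dt\ge\Phi(0,C)-O(k^{-1}\log k).
$$

On the other hand, $E\int_0^Tq\,dt\le C$ gives $E\int_0^T[\psi_t(\mu^0)+\mu^0\cdot q]\,dt\le\Phi(0,C)$. Subtracting proves the claim. $\square$

**Proof of Lemma 2.** Under $\pi^R$ we have $q(t)=d(t,\mu(t))$, so $L_t(\mu(t),q(t))=0$. Lemma 3 and (6) give $E\int_0^T|q-d^0|^2dt\to0$. The revenue rate $P_i(q)q_i$ is Lipschitz on bounded sets. $\square$

**Proof of Proposition 1.** (i) We use Example 1. Fix $\eta\in(0,1)$ and $M>0$ with $M+\theta>1$, and let $H(s)=\max\{s,\eta\}^{-1/2}$. Prescribe the plan

$$
p_1^0=d_1^0=\theta+MH,\qquad d_2^0=2\gamma H,\qquad \mu_2^0=\frac{4\theta}{\gamma\sqrt\eta},\qquad p_2^0=\mu_2^0+d_2^0.
$$

Set $a=d^0+Bp^0$, $C_2=\int_0^1d_2^0$ and $C_1>\bar q$. The plan satisfies (1) and (2) with $\mu_1^0=0$.

*Step 1. The deterministic deviation.* Take $u=H$ for $s>\eta$ and $u=0$ otherwise. By (5), $y=\theta(H-1)$. By (3), the following quantities are bounded away from zero along this path: both firms' re-solved sales at all remaining times, both firms' actual sales, and $\mu_2$. Hence (3) does describe the re-solved equilibrium.

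As $\eta\to0$, firm 1 earns $((M+\theta)^2-1)\log(1/\eta)+O(1)$, whereas $V_1=M^2\log(1/\eta)+O(1)$. The ratio tends to

$$
\frac{(M+\theta)^2-1}{M^2}.
$$

If $\theta<1$, the choice $M=1/\theta-\theta$ gives $1/(1-\theta^2)$. If $\theta\ge1$, the expression is at least $2/M$, and $M$ may be arbitrarily small. Fix $M$ and $\eta$ so that the ratio exceeds $\rho$.

*Step 2. The stochastic game.* Define $y^k$ from the actual inventory by (4), and fix $\beta>0$. Firm 1 adds $u$ to its re-solved price until $s=\beta$, or until $|y^k-y|$ exceeds a constant small enough to preserve the positivity in Step 1. It also stops if $x_1\le s\bar q$, an event of vanishing probability. Afterward it re-solves.

Up to this stopping time, $y^k-y$ is a martingale with initial value $O(1/k)$ and variance $O(1/(k\beta))$. Thus the scaled revenue on $s\ge\beta$ converges to its deterministic value. Later revenue is nonnegative. Letting $\beta\to0$ and using Lemma 2 gives $\rho_1(\pi^R)>\rho$.

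*Step 3. Intercepts.* For complements, $a=d^0+Bp^0>0$. For substitutes, the positivity in Step 1 needs only $d_2^0\ge2\gamma H$ and $\mu_2^0>0$. If $g\le1/2$, then $M=1/\theta-\theta\ge5/6$, so we may instead take $d_2^0=3d_1^0/(2\gamma)$ and $\mu_2^0=\theta/(4\gamma)$. Then $a_1=d_1^0/2-\theta/4>0$ and $a_2\ge(3/\gamma-\gamma)d_1^0>0$.

(ii) Keep the capacities, and append a period $[1,2]$ with $c_{12}=0$, $b=(N,1)$ and $a=(\sqrt N,1/N)$. If $\sqrt N>2C_1$, then $\mu_1>0$ at all times $t\le1$. While $x_1>(1-t)\bar q$, with $\bar q$ from the original instance, firm 1 must plan to sell in the new period. Hence $\mu_1<N^{-1/2}$.

For large $N$, firm 2 plans no sales in the new period. On $[0,1]$, the initial plan and the re-solved plans in Step 2 therefore change by $O(N^{-1/2})$, and the drift of $y^k$ changes by $O(N^{-1/2}/\beta)$. The new period adds at most $C_1N^{-1/2}$ to $V_1$. Choosing $\beta$ small and then $N$ large preserves the strict inequality. $\square$

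In the next proofs, firm 1 deviates, and the subscript $r$ denotes its rivals. At a fixed time, *normalized units* multiply the price of product $j$ by $\sqrt{b_j}$ and divide its quantity by $\sqrt{b_j}$. Revenues and losses are unchanged, and $B$ becomes $I-\Gamma$. We write $c=\Gamma_1$ and $B_r=I-\Gamma_{-1}$. If $\gamma_1\le\gamma$, then

$$
|c|\le\gamma,\qquad |B_r^{-1}c|\le\gamma,\qquad g_1\equiv c^{\mathrm T}B_r^{-1}c\in[0,g]. \tag{7}
$$

**Lemma 4 (Spillover).** *Suppose $\gamma_1\le\gamma<1$, the rivals post the prices of the plan $d=d(t,\mu)$ as in $\pi^R$, and firm 1 posts any price. Let $q$ be the sales. In normalized units, put $w=P(q)-P(d)$, $e=Bw=d-q$ and $\kappa=c\cdot w_r=w_1-e_1$. Then*

$$
|w_r|^2+|e_r|^2\le gw_1^2,\qquad |\kappa|\le g|w_1|,\qquad \kappa w_1\ge0.
$$

**Proof of Lemma 4.** Consider a rival $j$. If $d_j=0$, it is closed and $e_j=0$. If $d_j>0$ and $q_j>0$, then $w_j=0$. If $d_j>0=q_j$, then $w_j\le0<e_j$. In all cases $w_je_j\le0$, so $|w_r|^2+|e_r|^2\le|w_r-e_r|^2$.

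Since $w_r-e_r=cw_1+\Gamma_{-1}w_r$, we obtain $|w_r-e_r|\le|c||w_1|+\|\Gamma_{-1}\||w_r-e_r|$. This gives the first inequality, and the second follows from (7). Finally, $\kappa w_1=w_r^{\mathrm T}B_rw_r-w_r\cdot e_r\ge0$. $\square$

**Proof of Proposition 2.** We have $\mu_1^0=0$. Except on an event of probability $O(1/k)$, we also have $\varepsilon<C_1-T\bar q$, and hence $\mu_1(t)=0$ for all $t$. All revenue rates and losses are bounded. By Lemma 3, it suffices to prove that, whenever $\mu_1=0$,

$$
P_1(q)q_1\le\frac{p_1^0d_1^0}{1-\theta^2}+\frac{2-g}{g(4-g)}\,(L^0-L), \tag{8}
$$

where $L^0=L_t(\mu^0,q)$ and $L=L_t(\mu,q)$.

We work in normalized units, with $\sigma$ and $\sigma^0$ as in (6). Then $P_1(d)=d_1-\sigma_1$, $p_1^0=d_1^0-\sigma_1^0$ and $p_1^0d_1^0=(d_1^0)^2$. If $\sigma_1>0$, then $d_1=0$ and $P_1(d)<0$, so $q=d$ at every nonnegative price of firm 1. In that case $L=0$ and (8) holds.

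Assume from now on that $\sigma_1=0$, and define

$$
u=\frac{P_1(q)-q_1}2,\qquad y=\frac{P_1(q)+q_1}2-d_1^0.
$$

By the Cauchy–Schwarz inequality,

$$
P_1(q)q_1=(d_1^0+y)^2-u^2\le\frac{(d_1^0)^2}{1-\theta^2}+\frac{y^2-\theta^2u^2}{\theta^2}. \tag{9}
$$

*Step 1. An upper bound on $L$.* Rivals with $\sigma_j>0$ are closed, so $\sigma\cdot q=0$. In the notation of Lemma 4, $w_1=u+\kappa/2$ and $e_1=u-\kappa/2$. The lemma gives $u\kappa\ge0$. Using $w_r\cdot e_r\le0$ and $|w_r|^2\ge\kappa^2/g$,

$$
\begin{aligned}
2L=w\cdot e+|e|^2&\le2ue_1+gw_1^2-\kappa^2/g\\
&=(2+g)u^2-(1-g)u\kappa-(1/g-g/4)\kappa^2\le(2+g)u^2.
\end{aligned}
$$

We also note that $P_1(q)\ge0$. If $q_1>0$, it is the posted price. If $q_1=0$, then $e_1=d_1\ge0$, and $w_1$ has the sign of $e_1$, so $P_1(q)=d_1+w_1\ge0$.

*Step 2. A lower bound on $L^0$.* Let $\zeta=P(q)-p^0$, $z=c\cdot\zeta_r$ and $f=\zeta_1-z$. Then $f=d_1^0-q_1=u-y$ and $z=2y+\sigma_1^0$. By (7) and the Cauchy–Schwarz inequality,

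$$
\zeta_r^{\mathrm T}B_r\zeta_r\ge z^2/g,\qquad |B_r\zeta_r-c\zeta_1|^2\ge(z-g_1\zeta_1)^2/g.
$$

Consequently,

$$
2L^0\ge\zeta^{\mathrm T}B\zeta+|B\zeta|^2\ge2f^2+(1/g-1)z^2+\bigl((1-g_1)z-g_1f\bigr)^2/g.
$$

If $\sigma_1^0>0$, then $d_1^0=0$, $f\le0$ and $y\ge0$, so replacing $z$ by $2y$ lowers the right side. We may therefore make this replacement in all cases. With $A=2y-g_1(u+y)$, Step 1 now yields

$$
2(L^0-L)\ge-gu^2-4uy+(4/g-2)y^2+A^2/g.
$$

*Step 3. Comparison.* Put $\hat u=gu$ and $\hat y=(2-g)y$. The last inequality gives

$$
2g(L^0-L)-\frac{(4-g)(2-g)}2(y^2-\theta^2u^2)\ \ge\ A^2+\frac{(6-g)\hat u^2-4\hat u\hat y+g\hat y^2/2}{2-g}.
$$

We claim that the right side is nonnegative. It is even in $(u,y)$, so assume $\hat y\ge0$. If $\hat u\le0$ or $\hat u\ge\hat y$, the fraction is nonnegative. Otherwise $u+y>0$ and $A\ge\hat y-\hat u>0$, so the right side is at least

$$
\frac{4-g}{2(2-g)}(\hat y-2\hat u)^2\ge0.
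$$

Substituting the resulting bound on $y^2-\theta^2u^2$ into (9) proves (8). $\square$

For Proposition 3 we need a deterministic lemma about one firm whose forecasts keep changing. Let $f_v(\mu)=\frac{b(v)}2(\chi(v)-\mu)^+$, and write $\|h\|_b^2=\int_0^Tbh^2$. All functions are bounded and measurable, and all shadow prices lie in $[0,\bar\mu]$. The data are as follows.

- The initial plan $d^0=f(\mu^0)$ satisfies $\int_0^Td^0\le C$, with equality if $\mu^0>0$.
- Sales $q\ge0$ and inventory $x\ge0$ satisfy $|x(t)-C+\int_0^tq|\le\varepsilon$.
- At each $t<T$, a revised plan $d^{(t)}$ satisfies $\int_t^Td^{(t)}\le x(t)$, with equality if $\mu(t)>0$.
- For some $h\ge0$ and all $t\le v$,

$$
f_v(\mu(t)+h(v))\le d^{(t)}(v)\le f_v(\mu(t)-h(v)). \tag{10}
$$

Define

$$
\Delta(v)=\sup_{t\le v}\frac{|d^{(t)}(v)-d^0(v)|}{b(v)},\qquad \Lambda=\mu^0x(T)+\int_0^T\lambda_v(\mu^0)\,dv,
$$

where

$$
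\lambda_v(\mu)=\max_{d\ge0}\{(\chi-\mu)d-d^2/b\}-\{(\chi-\mu)q-q^2/b\}.
$$

Note that $\lambda_v'(\mu)=q-f_v(\mu)$ and $\lambda_v(\mu)\ge(q-f_v(\mu))^2/b$. Below, $\lesssim$ denotes inequality up to an absolute constant factor.

**Lemma 5 (Maximal Inequalities).**

(i) *$\|\Delta\|_b^2\lesssim\|h\|_b^2+\Lambda+\bar\mu\varepsilon$.*

(ii) *If also $f_t(\mu(t)+h(t))\le q(t)\le f_t(\mu(t)-h(t))$ for all $t<T$, then $\|\Delta\|_b^2\lesssim\|h\|_b^2+\bar\mu\varepsilon$.*

**Proof of Lemma 5.** Fix a sign $\omega=\pm1$, and set

$$
\varphi_v(\ell)=\omega[f_v(\mu^0-\omega\ell)-d^0(v)],\qquad \alpha=\omega(q-d^0),\qquad n(t)=\omega(\mu^0-\mu(t)),
$$

$$
X(t)=\omega\Bigl[C-\int_0^tq-\int_t^Td^0\Bigr],\qquad N(v)=\sup_{t\le v}n(t)^+.
$$

Then $X'=-\alpha$, $\varphi_v(0)=0$ and $0\le\varphi_v'\le b/2$. Write $\varphi^*(v)=\varphi_v(N(v))$. By (10), $\omega(d^{(t)}-d^0)\le\varphi^*+bh/2$ on $[t,T)$. It therefore suffices to bound $\int(\varphi^*)^2/b$ for each sign.

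We may assume that $\bar N=\sup_vN(v)>0$. If $\omega=1$, then $\mu^0\ge\bar N>0$, so $X(0)\le0$ for either sign. For $0<\ell<\bar N$, (10) and complementary slackness give

$$
n(t)\ge\ell\ \Longrightarrow\ X(t)\ge\int_t^T\varphi_v(\ell-h)\,dv-\varepsilon, \tag{11}
$$

$$
n(t)\le\ell\ \Longrightarrow\ X(t)\le\int_t^T\varphi_v(\ell+h)\,dv+\varepsilon. \tag{12}
$$

Indeed, equality in the inventory constraint is needed only for (11) with $\omega=-1$ and for (12) with $\omega=1$. In both cases $\mu(t)>0$.

Let $\tau_\ell=\inf\{t:n(t)>\ell\}$. By continuity, the conclusion of (11) holds at $\tau_\ell$. Except at one point, $v>\tau_\ell$ is equivalent to $N(v)>\ell$. We also use the shift estimate

$$
\int_0^{N(v)}[\varphi_v(\ell+h)-\varphi_v(\ell-h)]\,d\ell=\int_{-h}^h[\varphi_v(N+r)-\varphi_v(r)]\,dr\le S(v), \tag{13}
$$

where $S=2h\varphi^*+bh^2/2$. By Young's inequality,

$$
S\le\frac{(\varphi^*)^2}{24b}+25bh^2. \tag{14}
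$$

(i) Since $X(\tau_\ell)=X(T)+\int_{\tau_\ell}^T\alpha$, (11) gives

$$
\int_{\tau_\ell}^T[\varphi_v(\ell-h)-\alpha]\,dv\le\omega x(T)+2\varepsilon.
$$

Integrating over $\ell\in(0,\bar N)$ and using (13),

$$
\int_0^T\!\int_0^{N(v)}[\varphi_v(\ell)-\alpha]\,d\ell\,dv\le\mu^0x(T)+\int_0^TS+2\bar\mu\varepsilon.
$$

The inner integral equals $\lambda_v(\mu^0-\omega N)-\lambda_v(\mu^0)$, which is at least $(\varphi^*-\alpha)^2/b-\lambda_v(\mu^0)$. Since $\alpha^2/b\le\lambda_v(\mu^0)$, we obtain

$$
\int_0^T(\varphi^*)^2/b\le4\Lambda+2\int_0^TS+4\bar\mu\varepsilon.
$$

Now apply (14).

(ii) For $0<r<\bar N$, let $Z_r(t)=X(t)-\int_t^T\varphi_v(r+h)\,dv-\varepsilon$. Then $Z_r(0)\le0$. By (12), $Z_r(t)>0$ implies $n(t)>r$. The additional hypothesis gives, almost everywhere,

$$
Z_r'(t)\le\varphi_t(r+h)-\varphi_t(n-h)\le\tfrac b2(2h+r-n)^+.
$$

Hence $Z_r(\tau_\ell)\le\int_0^{\tau_\ell}\frac b2(2h+r-n)^+\mathbf 1\{n>r\}\,dt$. Integrating in $r$ yields

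$$
\int_{\ell/2}^\ell Z_r(\tau_\ell)\,dr\le\int_0^Tbh^2\,\mathbf 1\{\ell/2<N\le\ell\}\,dt.
$$

By (11), $Z_r(\tau_\ell)\ge\int_{\tau_\ell}^T[\varphi_v(\ell-h)-\varphi_v(r+h)]\,dv-2\varepsilon$. Substitute this bound, integrate against $d\ell/\ell$ over $(0,\bar N)$, and use (13) to remove the shifts:

$$
\int_0^T\!\int_0^{N(v)}\varphi_v(r)\Bigl[\frac12-\log\min\Bigl\{2,\frac{N(v)}r\Bigr\}\Bigr]dr\,dv\le(\log2)\|h\|_b^2+\int_0^TS+\bar\mu\varepsilon. \tag{15}
$$

For fixed $v$, let $W(r)$ be the integral of the bracket from $r$ to $N$. The function $W$ is concave, vanishes at $0$ and $N$, and has $W(N/2)=(\log2-\frac12)N/2$. Thus $W(r)\ge\min\{r,N-r\}/6$.

Integration by parts turns the inner integral in (15) into $\int_0^N\varphi_v'W$. The density $\varphi_v'$ lies in $[0,b/2]$ and has total mass $\varphi^*$. Its integral against $\min\{r,N-r\}$ is smallest when the mass is packed equally at the two ends, which gives $(\varphi^*)^2/(2b)$. The inner integral is therefore at least $(\varphi^*)^2/(12b)$, and (14) completes the proof. $\square$

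**Proof of Proposition 3.** Write $\gamma=\gamma_1$, and take $\delta_0\le1/3$, so that $\gamma\le1/2$. Fix a sample path. For each firm $j$, define

$$
Y_j(v)=\sup_{t\le v}|p_j(v,\mu(t))-p_j^0(v)|,\qquad h_j=\sum_{l\ne j}|c_{jl}|Y_l/b_j.
$$

We apply Lemma 5 with $\chi(v)=\chi_j(v,p^0(v))$, $d^{(t)}(v)=d_j(v,\mu(t))$ and inventory $x_j(t-)$. By (1), condition (10) holds with $h_j$. Since $p_j=\chi_j-d_j/b_j$, we have $Y_j\le h_j+\Delta_j$.

Let $e=d(t,\mu(t))-q$. A rival sells nothing when its re-solved sales rate is zero. Each rival therefore satisfies the hypotheses of Lemma 5(ii) with the wider band $h_j+2|e_j|/b_j$.

Now pass to normalized units, treating $Y$, $h$ and $\Delta$ as prices, and let $\|\cdot\|_2$ be the $L^2[0,T]$ norm. Let $\Lambda$ be the quantity in Lemma 5 for firm 1, and put $\hat\varepsilon=\sqrt{m\bar\mu\varepsilon}$. Since $h=\bar\Gamma Y$,

$$
\|h_1\|_2\le\delta\|Y_r\|_2,\qquad \|h_r\|_2\le\gamma\|Y_1\|_2+\delta\|Y_r\|_2.
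$$

Lemma 4 gives $|w_r|,|e_r|\le2\gamma|e_1|$. Moreover, $|e_1|\le\Delta_1+|q_1-d_1^0|$ and $\|q_1-d_1^0\|_2^2\le\Lambda$.

Apply Lemma 5(i) to firm 1, and sum Lemma 5(ii) over the rivals:

$$
\|Y_1\|_2+\|e_1\|_2\lesssim\delta\|Y_r\|_2+\sqrt\Lambda+\hat\varepsilon,
$$

$$
\|Y_r\|_2\lesssim\delta\|Y_r\|_2+\gamma(\|Y_1\|_2+\|e_1\|_2)+\hat\varepsilon.
$$

All norms are finite. For a sufficiently small absolute $\delta_0$, we can substitute the first inequality into the second and absorb the terms in $\|Y_r\|_2$. This gives

$$
\|Y_r\|_2+\|w_r\|_2\lesssim\gamma\sqrt\Lambda+\hat\varepsilon.
$$

The change in firm 1's choke price is $z=c\cdot(P_r(q)-p_r^0)$. Hence $\|z\|_2\lesssim\gamma(\gamma\sqrt\Lambda+\hat\varepsilon)$.

We have $P_1(q)=\chi_1(t,p^0)+z-q_1$ and $V_1=\|d_1^0\|_2^2+\mu_1^0C_1$, the last term being in the original units. In particular, $\|q_1\|_2\le\sqrt{V_1}+\sqrt\Lambda$. The definition of $\Lambda$ now gives, for an absolute constant $K_1$,

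$$
\begin{aligned}
\int_0^TP_1(q)q_1\,dt&\le V_1-\Lambda+\int_0^Tzq_1\,dt+\bar\mu\varepsilon\\
&\le V_1-\Lambda+K_1\gamma(\gamma\sqrt\Lambda+\hat\varepsilon)(\sqrt{V_1}+\sqrt\Lambda)+\bar\mu\varepsilon.
\end{aligned}
$$

Reduce $\delta_0$ so that $K_1\gamma^2\le1/4$. By Young's inequality, the right side is at most $V_1+(K_1^2+1)\gamma^4V_1+O(\varepsilon)$, where the last constant depends only on the instance. Taking expectations and multiplying by $k$ proves the result. $\square$

**Proof of Proposition 4.** Take $T=1$, $b_1=b_2=1$, $c_{12}=\gamma$, $a=(2-2\gamma,3-\gamma)$ and $C_2=1$, with firm 1 ample. Then $p^0=(1,2)$, $d^0=(1,1)$, $\mu^0=(0,1)$ and $V_1=1$.

If firm 1 posts $p$, then, whatever firm 2 posts,

$$
q_1+\gamma q_2=a_1+\gamma a_2-(1-g)P_1(q)\ge2+\gamma-g-(1-g)p.
$$

We have $E\int_0^1q_2\le1$, and firm 1 stocks out with probability $O(1/k)$. The fixed price $p=(2-g)/(2(1-g))$ therefore earns at least $k(2-g)^2/(4(1-g))-O(1)$ against every policy of firm 2. Finally, $(2-g)^2/(4(1-g))=1+g^2/(4(1-g))$. $\square$

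**Proof of Proposition 5.** Let $T=2$, $Q>\gamma/2$, $Z=2Q/\gamma$ and $C_2=Z+Q$, with firm 1 ample. For large $N$, prescribe $\mu^0=(0,Z/N)$ and the following data.

| Period | $b_1=b_2$ | $c_{12}$ | $d^0$ | $p^0$ |
|---|---|---|---|---|
| $[0,1)$ | $N$ | $\gamma N$ | $(Z,Z)$ | $(Z/N,\ 2Z/N)$ |
| $[1,2]$ | $1$ | $\gamma$ | $(1,Q)$ | $(1,\ Q+Z/N)$ |

With $a=d^0+Bp^0$, conditions (1) and (2) hold, and $V_1=1+Z^2/N$. Under $\pi^P$, the probability of a stockout before any fixed $t<2$ vanishes. Hence $G_1^k(\pi^P)/k\to V_1$.

Suppose firm 1 closes on $[0,1)$. Firm 2 then sells at rate $(1+\gamma)Z=Z+2Q>C_2$, so it stocks out before time 1 with probability tending to one. On $[1,2]$, firm 1 faces the demand $2-g+\gamma Q-(1-g)p$ and can earn

$$
\frac{(2-g+\gamma Q)^2}{4(1-g)}
$$

per unit of market size. This is unbounded in $Q$, while $V_1\to1$ as $N\to\infty$ for each fixed $Q$.

The intercepts are $Z(2-2\gamma,\ 3-\gamma)$ in the first period and $(2-\gamma Q-\gamma Z/N,\ 2Q-\gamma+Z/N)$ in the second. They are positive if $Q<2/\gamma$ and $N$ is large. As $Q\uparrow2/\gamma$, the displayed revenue tends to $(4-g)^2/(4(1-g))>4$. $\square$
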